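\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf On partial control-sharing with multiple state and input constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Riccati-optimal control Lyapunov function can be merged with a family of linear constraints if one input decreases both the function and every active constraint. Blanchini, Fabiani and Grammatico characterized this \emph{partial control-sharing} property for one state constraint, and left the general case open. We give necessary and sufficient conditions for any number of linear state and input constraints, assuming that the prescribed decay rate is below the one guaranteed by the optimal regulator. The conditions are exact for the pointwise property on every level set, and for the existence of a bounded control law on all level sets but at most one. With one input, they amount to quadratically many convex programs. With a fixed number $m$ of inputs, a family of second-order cone programs either certifies the property or shows that it fails once the inequalities are tightened by a relative margin $\eps$. The cost is $\eps^{-(m-1)/2}$ times a polynomial in the size of the data. For each fixed $m\ge2$, exact verification is coNP-hard, and the exponent $(m-1)/2$ is optimal under the strong exponential time hypothesis.
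\end{abstract}

\section{Introduction}
In constrained linear-quadratic control, the cost-to-go of the unconstrained problem is the natural control Lyapunov function (CLF) near the origin, but it ignores the constraints. Merging \cite{AP10,GBC14} combines it with a constraint-shaped function, provided that the two can be decreased by a common input. Blanchini, Fabiani and Grammatico \cite{BFG18} proposed to ask for such an input only where the constraints are active, and called this \emph{partial control-sharing}.

For one state constraint, \cite[Th.~1]{BFG18} reduces the property to a convex program. For several constraints, \cite[Th.~2]{BFG18} is only sufficient, because it uses a constant corrective input on each face of the admissible set. Exact conditions for several constraints, and the treatment of input bounds, are listed there as open. We address both questions, and determine how far convex programming can go in answering them.

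\subsection{Why a convex test?}
The same issue is now widely studied as the compatibility of a CLF with control barrier functions (CBFs). The usual first step is Farkas' lemma, which eliminates the input and leaves a nonconvex problem in the state and the multipliers. That problem has been treated by sum-of-squares programming \cite{DJZC24} and by satisfiability-modulo-theories solvers \cite{LF25,Liu25}. Closest to our setting, Mestres, Nieto-Granda and Cort\'es \cite[Props.~IV.1, IV.7]{MNC24} obtain, for linear systems and polytopic obstacles, a generally nonconvex quadratic program for each set of active constraints. Gridding \cite{TD22} has a cost exponential in the state dimension.

Exact convex tests are known for related questions. Mousavi, Cohen, Mestres and Ames \cite{MCMA26} give linear programs for affine barriers acting through independent input directions, and a matrix inequality for one quadratic barrier. Neither test couples the affine inequalities with a quadratic one. On the negative side, Villanueva and Houska \cite{VH26} show that control invariance of a polytope is coNP-complete in discrete time, when the number of inputs is allowed to grow.

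\subsection{Contribution}
Let $N$ be the number of one-sided state and input constraints, and let $\rho\le m$ be the number of independent input directions through which they act. In the setting of \S\ref{sec:pre}, which includes a bound on the decay rate (Assumption~\ref{ass:1}), we prove the following.
\begin{itemize}
\item The equivalence in \cite[Th.~1]{BFG18} extends to arbitrary $N$ and $m$. It is exact pointwise at every level $\mu$ of the optimal function, and exact for bounded control laws except possibly at one threshold $\mu^\star$ (\S\ref{sec:exact}).
\item If $\rho\le1$, at most $N(N+1)/2$ convex programs decide the pointwise property, and as many give $\mu^\star$ without bisection (\S\ref{sec:miso}).
\item For fixed $\rho\ge1$, the property can be verified up to a margin $\eps$ in time $\eps^{-(\rho-1)/2}\,\poly$. The state dimension and the conditioning of the constraints affect only the polynomial factor (\S\ref{sec:mimo}).
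\item For each fixed $m\ge2$, exact verification is coNP-hard, even if the constraint set is known to be control invariant. Under the strong exponential time hypothesis (SETH), the exponent $(m-1)/2$ cannot be lowered (\S\ref{sec:hard}).
\end{itemize}
In \S\ref{sec:merge} we check that the pointwise property is all that merging needs, also under input constraints.

\section{Problem formulation and preliminaries}\label{sec:pre}
\subsubsection*{Notation}
$\|\cdot\|$ is the Euclidean norm, $\one$ is the vector of ones, and $a_+\coloneqq\max\{a,0\}$. Vector inequalities hold componentwise, and $\inf\emptyset=+\infty$, $\sup\emptyset=-\infty$. In running times, the data (including the Riccati solution) are rational, and $\poly$ is a polynomial in their bit length.

\subsection{An illustrative example}
\begin{example}\label{ex:1}
Consider the system
\[
\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=-x_1-x_2,
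\]
with $|x_1|\le1$ and $|x_2|\le1$. Set $q\coloneqq(x_1-x_3,\,x_2-x_3)$ and take the positive definite running cost
\[
5\|q\|^2+8x_3^2-2(q_1+q_2)^2+\|u\|^2/5 .
\]
The unconstrained optimal cost is $V(x)=\|q\|^2+2x_3^2$, attained by $u=-5q$. We require $\dot V\le-V$, and $\frac{d}{dt}x_j^2\le-1$ whenever $|x_j|=1$, at all admissible states with $V\le\mu$.

We shall see that each constraint, taken alone, passes the test of \cite[Th.~1]{BFG18} for every $\mu$, while the test of \cite[Th.~2]{BFG18} for the pair fails at $\mu=17$. The true threshold is $50$.
\hfill$\square$
\end{example}

\subsection{The constrained regulator: Background}
We consider $\dot x=Ax+Bu$, with $x\in\R^n$ and $u\in\R^m$, subject to
\begin{align*}
x\in\mc F&\coloneqq\{x\mid \psi_i(x)\coloneqq|f_i^\top x|^2\le1,\ i=1,\dots,s\},\\
u\in\mc U&\coloneqq\{u\mid g_j^\top u\le1,\ j=1,\dots,\ell\}.
\end{align*}
The setting of \cite{BFG18} is $\ell=0$. Given weights $Q\succeq0$ and $R\succ0$, let $P$ be the stabilizing solution of
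\[
A^\top P+PA-PBR^{-1}B^\top P+Q=0 .
\]
We write $V(x)\coloneqq x^\top Px$, $\hat K\coloneqq R^{-1}B^\top P$, $\hat A\coloneqq A-B\hat K$ and $\hat Q\coloneqq Q+PBR^{-1}B^\top P$. With $u=-\hat Kx+v$,
\[
\dot x=\hat Ax+Bv,\qquad \dot V=-x^\top\hat Qx+2x^\top PBv .
\]
Two rates $\alpha,\beta>0$ are fixed throughout.

\begin{assumption}\label{ass:1}
$(A,B)$ is controllable, $(A,Q)$ is observable, and $M\coloneqq\hat Q-\beta P\succ0$.
\hfill$\square$
\end{assumption}

The last requirement is the one that makes the tests in \cite{BFG18} convex. For $\mu>0$, let $\mc L_\mu\coloneqq\{x\mid V(x)\le\mu\}$ and $\mc G_\mu\coloneqq\mc F\cap\mc L_\mu$. Both sets are compact, as $P\succ0$.

\subsection{Problem formulation: Partial control-sharing}
At $x\in\mc F$ we seek $u\in\mc U$ such that $\dot V\le-\beta V$, and $\dot\psi_i\le-\alpha$ whenever $\psi_i(x)=1$. The constraints give $N\coloneqq2s+\ell$ inequalities $b_i^\top v+r_i(x)\le0$, which we call \emph{rows}.
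\begin{itemize}
\item Each $c_i\in\{\pm f_1,\dots,\pm f_s\}$ gives a \emph{state row}, with $b_i=B^\top c_i$ and $r_i(x)=c_i^\top\hat Ax+\alpha/2$. It is active when $c_i^\top x=1$.
\item Each $g_j$ gives an \emph{input row}, with $b_i=g_j$ and $r_i(x)=-g_j^\top\hat Kx-1$. It is always active.
\end{itemize}
Let $\rho\coloneqq\operatorname{rank}[b_1,\dots,b_N]$, and let $\mc I(x)$ be the set of rows active at $x$. The requirement is that some $v$ solves
\begin{equation}\label{eq:S}
\mc S(x):\quad
\left\{
\begin{aligned}
&b_i^\top v+r_i(x)\le0,\quad i\in\mc I(x),\\
&2x^\top PBv\le x^\top Mx .
\end{aligned}\right.
\end{equation}

\begin{definition}
\emph{Pointwise sharing} holds on $\mc G_\mu$ if $\mc S(x)$ is solvable for all $x\in\mc G_\mu$. The \emph{$(\alpha,\beta)$-partial control-sharing property} holds on $\mc G_\mu$ if, in addition, the solution can be chosen as a bounded function of $x$.
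\hfill$\square$
\end{definition}

For $\ell=0$ the second notion is that of \cite{BFG18}; note that $v=0$ solves \eqref{eq:S} wherever no row is active. The \emph{threshold} is
\[
\mu^\star\coloneqq\inf\{V(x)\mid x\in\mc F,\ \mc S(x)\text{ is unsolvable}\}.
\]

\section{Partial control-sharing conditions}
For a set $I$ of rows, let $B_I$ have columns $b_i$ and let $r_I$ have entries $r_i$, $i\in I$. Define the polyhedron
\[
\mc A_I\coloneqq\{x\in\mc F\mid I\subseteq\mc I(x)\}.
\]
A nonempty set $I$ is \emph{free} if $\ker B_I=\{0\}$. It is a \emph{circuit} if $\ker B_I$ is spanned by a vector $\theta^I$ with positive entries, which we scale so that $\one^\top\theta^I=1$. For instance, a single row with $b_i=0$ is a circuit. Free sets have at most $\rho$ elements, and circuits at most $\rho+1$.

We start from the Farkas alternative used in \cite{DJZC24,MNC24}, restricted to basic multipliers.

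\begin{lemma}\label{lem:farkas}
For $x\in\mc F$, the system $\mc S(x)$ is unsolvable if and only if one of the following holds:
\begin{enumerate}
\item[a)] $r_I(x)^\top\theta^I>0$ for a circuit $I\subseteq\mc I(x)$;
\item[b)] for a free set $I\subseteq\mc I(x)$ and some $\lambda\ge0$,
\begin{equation}\label{eq:bad}
2B^\top Px+B_I\lambda=0,\qquad \lambda^\top r_I(x)>x^\top Mx .
\end{equation}
\end{enumerate}
The same is true if constants are added to the $r_i$.
\hfill$\square$
\end{lemma}

\begin{proof}
In either case, a nonnegative combination of the inequalities in \eqref{eq:S} is contradictory. For the converse, write $K=\mc I(x)$.

Suppose that the rows alone are inconsistent. By Farkas' lemma, $\theta^\top r_K(x)>0$ at some point of the polytope $\{\theta\ge0\mid\one^\top\theta=1,\ B_K\theta=0\}$, hence at a vertex. On the support $I$ of a vertex the vectors $(b_i,1)$ are independent, so $\dim\ker B_I=1$. This gives a).

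Otherwise, the minimum of $2x^\top PBv$ subject to the rows exceeds $x^\top Mx\ge0$. By duality it equals the maximum of $\lambda^\top r_K(x)$ over $\lambda\ge0$ with $2B^\top Px+B_K\lambda=0$. A basic optimal $\lambda$ is nonzero and has free support, which gives b).
\end{proof}

\subsection{Necessary and sufficient conditions}\label{sec:exact}
We homogenize the rows by setting $r_i(z,\tau)\coloneqq r_i(z)+(\tau-1)r_i(0)$, which is linear in $(z,\tau)$. We also introduce the convex cones
\[
\mc C_I\coloneqq\{(\tau x,\tau)\mid x\in\mc A_I\cap\mc L_\mu,\ \tau\ge0\}.
\]
When nonempty, $\mc C_I$ is described by linear constraints and by $\|P^{1/2}z\|\le\sqrt\mu\,\tau$.

\begin{theorem}\label{th:exact}
Let Assumption~\ref{ass:1} hold and let $\mu>0$. Then i) and ii) are equivalent.
\begin{enumerate}
\item[i)] Pointwise sharing holds on $\mc G_\mu$.
\item[ii)] For every circuit $I$,
\begin{equation}\label{eq:condA}
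r_I(x)^\top\theta^I\le0\quad\text{for all }x\in\mc A_I\cap\mc L_\mu ,
\end{equation}
and, for every free set $I$ and every $\theta\ge0$ with $\one^\top\theta=1$,
\begin{equation}\label{eq:condB}
z^\top Mz-\theta^\top r_I(z,\tau)\ge0
\end{equation}
for all $(z,\tau)\in\mc C_I$ with $2B^\top Pz+B_I\theta=0$.
\end{enumerate}
Moreover, the $(\alpha,\beta)$-partial control-sharing property holds on $\mc G_\mu$ if $\mu<\mu^\star$, and fails if $\mu>\mu^\star$. It is equivalent to ii) whenever $\mu\ne\mu^\star$ or $\mc U$ is bounded.
\hfill$\square$
\end{theorem}

\begin{proof}
Condition \eqref{eq:condA} says that case a) of Lemma~\ref{lem:farkas} does not occur on $\mc G_\mu$. If \eqref{eq:bad} holds at $x\in\mc A_I\cap\mc L_\mu$, then $\lambda\ne0$. Setting $\tau=1/\one^\top\lambda$, $z=\tau x$ and $\theta=\tau\lambda$, and multiplying the inequality by $\tau^2$, we violate \eqref{eq:condB}. Conversely, a violation of \eqref{eq:condB} has $\tau>0$, and the substitution can be reversed. Hence i) and ii) are equivalent.

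Statement i) holds for $\mu<\mu^\star$ and fails for $\mu>\mu^\star$, and solutions are automatically bounded if $\mc U$ is. It remains to find a bounded solution when $\mu<\mu^\star$. We use Hoffman's bound \cite{Hof52}: for each matrix $G$ there is a constant $c$ such that the distance of any $w$ from any nonempty set $\{w'\mid Gw'\le h\}$ is at most $c\|(Gw-h)_+\|$.

Choose $\mu'\in(\mu,\mu^\star)$ and a polytope $Z$ with $\mc L_\mu\subseteq Z\subseteq\mc L_{\mu'}$. Fix one of the finitely many possible active sets $I$. For $x\in X\coloneqq Z\cap\mc A_I$, the polyhedron
\[
\mc V(x)\coloneqq\{v\mid B_I^\top v+r_I(x)\le0\}
\]
contains a solution of $\mc S(x)$. Let $y(x)=-2B^\top Px$, let $\mc K$ be the cone generated by the columns of $B_I$, and let $\nu(x)$ be $y(x)$ minus its projection on $\mc K$. Then $B_I^\top\nu\le0$ and $y^\top\nu=\|\nu\|^2$.

It suffices to find a constant $c$ and, for each $x\in X$, some $v_1\in\mc V(x)$ with
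\begin{equation}\label{eq:v1}
\|v_1\|\le c,\qquad -y(x)^\top v_1-x^\top Mx\le c\|\nu(x)\| .
\end{equation}
Indeed, $v=v_1+c\nu/\|\nu\|$ (or $v=v_1$ if $\nu=0$) then has norm at most $2c$ and solves $\mc S(x)$ whenever $\mc I(x)=I$.

Consider the polytope $X_0=\{x\in X\mid y(x)\in\mc K\}$. If it is empty, $\|\nu\|$ is bounded away from zero on $X$. The least-norm element of $\mc V(x)$, which is bounded by Hoffman's bound, then satisfies \eqref{eq:v1}.

Otherwise, describing $\mc K$ by inequalities, Hoffman's bound gives $x_0\in X_0$ with $\|x-x_0\|=O(\|\nu(x)\|)$. Since $y(x_0)\in\mc K$, the function $y(x_0)^\top v$ attains its maximum over $\mc V(x_0)$ on a face. Every point of that face satisfies the last inequality of $\mc S(x_0)$, because some point of $\mc V(x_0)$ does. Faces are described by finitely many matrices with bounded right-hand sides, so this face contains a point $v_0$ of uniformly bounded norm. Finally, Hoffman's bound gives $v_1\in\mc V(x)$ with $\|v_1-v_0\|=O(\|x-x_0\|)$. Since $-y(x)^\top v-x^\top Mx$ is Lipschitz on bounded sets and nonpositive at $(x_0,v_0)$, \eqref{eq:v1} follows.
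\end{proof}

\begin{remark}
For each $\theta$, checking \eqref{eq:condB} is a convex program: it is the test of \cite[Th.~1]{BFG18}, whose rescaling we have borrowed, applied to an average of at most $\rho$ rows on their common face. If $s=1$, $\ell=0$ and $B^\top f_1\ne0$, then \eqref{eq:condA} is void, $\tau=\pm f_1^\top z$, and we recover that test.
\hfill$\square$
\end{remark}

\smallskip
\noindent\emph{Example~\ref{ex:1} (continued):}
Here $\alpha=\beta=1$, $B^\top Px=q$, and
\[
x^\top Mx=9\|q\|^2+6x_3^2-2(q_1+q_2)^2 .
\]
No circuit is ever active. Up to the sign of $x$, the equation in \eqref{eq:bad} with $\lambda\neq0$ forces $x=(1,1,1+d)$ and $\lambda=(2d,2d)$, with $d>0$. There $r_i=5d+\frac12$ and $x^\top Mx=16d^2+12d+6$, so
\[
\lambda^\top r_I(x)-x^\top Mx=2(2d+1)(d-3).
\]
Hence $\mu^\star=V(1,1,4)=50$.

With the first constraint alone, $x=(1,1+d,1+d)$ and $\lambda=2d$, and the difference is $-3d^2-11d-6<0$ for all $d>0$. By contrast, \cite[Th.~2]{BFG18} needs one $v$ for the whole edge $x_1=x_2=1$. For $\mu=17$, the point $d=3/2$ forces $v_1,v_2\le-8$. At $d=5/8$ this gives $2q^\top v\ge20>19.75=x^\top Mx$.
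\hfill$\square$

\subsection{One input direction: An exact convex test}\label{sec:miso}
The case $\rho\le1$ covers all single-input systems, with any number of constraints, as well as the setting of \cite[Th.~1]{BFG18}.

\begin{corollary}\label{cor:one}
Let Assumption~\ref{ass:1} hold and let $\rho\le1$. Pointwise sharing on $\mc G_\mu$ is decided by the signs of the values of at most $N(N+1)/2$ convex programs. Moreover, $\mu^\star$ is the least value of the following convex programs, which are at most as many. For each circuit $I$,
\[
\inf\{V(x)\mid x\in\mc A_I,\ r_I(x)^\top\theta^I>0\};
\]
for each row $i$ with $b_i\ne0$,
\begin{multline*}
\inf\{V(x)\mid x\in\mc A_{\{i\}},\ t>0,\\
2B^\top Px+tb_i=0,\ x^\top Mx/t<r_i(x)\}.
\end{multline*}
\hfill$\square$
\end{corollary}

\begin{proof}
Free sets are singletons, so $\theta=1$ in \eqref{eq:condB}. Circuits have one or two elements, and no set is both free and a circuit. This gives the count. The formula for $\mu^\star$ is Lemma~\ref{lem:farkas}, and $x^\top Mx/t$ is jointly convex for $t>0$.
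\end{proof}

\subsection{MIMO systems: A finite convex test}\label{sec:mimo}
If $\rho\ge2$, then \eqref{eq:condB} is a continuum of convex programs. We replace it by finitely many, at the price of a margin.

Let $L_i>0$ be given bounds with $|r_i|\le L_i$ on $\mc G_\mu$; any bound over the ellipsoid $\mc L_\mu$ will do. Let $\mc S_\eps(x)$ be the system \eqref{eq:S} with $r_i+\eps L_i$ in place of $r_i$. We say that \emph{margin $\eps$ holds} if $\mc S_\eps(x)$ is solvable for all $x\in\mc G_\mu$. Thus a margin raises $\alpha$ and shrinks $\mc U$, while $\beta$ and $\mc G_\mu$ are unchanged. We call $\eps\in(0,1]$ \emph{admissible} if $\eps L_i\le1$ for all input rows, that is, if the shrunken input set contains the origin.

In this subsection each row $(b_i,r_i)$ is divided by $L_i$, so that $|r_i|\le1$ on $\mc G_\mu$. We put $\tilde r_I\coloneqq r_I+\eps\one$. The test uses a set of directions and a set of scales. With $J\coloneqq\lceil3\rho/\sqrt\eps\,\rceil$, the directions are
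\[
\mc D_k\coloneqq\{w/\|w\|\mid w\in\mathbb Z^k,\ \|w\|_\infty=J\}.
\]
Let $\omega>0$ bound all $\|f_i\|$ and $\|\hat K^\top g_j\|$, and take $0<T_-\le\lambda_{\min}(M)/(6\omega^2)$. Let $T_+$ be an upper bound on $\one^\top\lambda$ over all free $I$ and all solutions of $B_I\lambda=-2B^\top Px$ with $x\in\mc L_\mu$. The set of scales $\mc T$ consists of the integer powers of two in $[T_-,2T_+]$.

For each circuit $I$, the test solves
\begin{equation}\label{eq:progA}
\max\{\tilde r_I(x)^\top\theta^I\mid x\in\mc A_I\cap\mc L_\mu\}.
\end{equation}
For each free set $I$, each $T\in\mc T$ and each $d\in\mc D_{|I|}$, it solves
\begin{equation}\label{eq:progB}
\begin{aligned}
\max_{x,\theta}\ \ & d^\top(\theta+\tilde r_I(x))-
\left\|\begin{bmatrix}\theta-\tilde r_I(x)\\ 2T^{-1/2}M^{1/2}x\end{bmatrix}\right\|\\
\text{s.t.}\ \ & x\in\mc A_I\cap\mc L_\mu,\quad 2B^\top Px+TB_I\theta=0,\\
&\theta\ge0,\quad \tfrac12\le\one^\top\theta\le1 .
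\end{aligned}
\end{equation}
All of these are second-order cone programs.

\begin{theorem}\label{th:test}
Let Assumption~\ref{ass:1} hold, let $\rho\ge1$, and let $\eps$ be admissible.
\begin{enumerate}
\item[i)] If a feasible point of \eqref{eq:progA} or \eqref{eq:progB} has a positive objective, then $\mc S_\eps(x)$ is unsolvable at that state.
\item[ii)] If all values are at most $\eps/(12\sqrt\rho)$, then margin $\eps/2$ holds, and so does the $(\alpha,\beta)$-partial control-sharing property on $\mc G_\mu$.
\item[iii)] The number of programs is at most
\[
N^{\rho+1}+2\rho\,N^\rho\,|\mc T|\,\big(9\rho/\sqrt\eps\,\big)^{\rho-1}.
\]
For fixed $\rho$, one can either certify margin $\eps/2$ or refute margin $\eps$ in time $\eps^{-(\rho-1)/2}\,\poly$.
\hfill$\square$
\end{enumerate}
\end{theorem}

\begin{proof}
Write the objective of \eqref{eq:progB} as $d^\top a-h$, where $a=\theta+\tilde r_I(x)$ and $h\ge0$. On the feasible set, $\|a\|\le1+2\sqrt\rho\le3\sqrt\rho$ and
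\begin{equation}\label{eq:dos}
\|a\|^2-h^2=4\big(\theta^\top\tilde r_I(x)-x^\top Mx/T\big).
\end{equation}

i) We apply Lemma~\ref{lem:farkas} to $\mc S_\eps(x)$. A positive objective in \eqref{eq:progA} is case a). A positive objective in \eqref{eq:progB} implies $\|a\|>h$, which by \eqref{eq:dos} is case b) with $\lambda=T\theta$.

ii) Suppose that $\mc S_{\eps/2}(x)$ is unsolvable for some $x\in\mc G_\mu$. In case a), the value of \eqref{eq:progA} exceeds $\eps/2$, a contradiction. In case b) we have $2B^\top Px+B_I\lambda=0$ and
\begin{equation}\label{eq:half}
\lambda^\top\big(r_I(x)+\tfrac\eps2\one\big)>x^\top Mx .
\end{equation}

We first select the scale. If $I$ contains a state row, then $\|x\|\ge1/\omega$. If not, some input row has $r_i(x)+\eps/2>0$, and admissibility gives $-g_j^\top\hat Kx>1/2$. In both cases $\|x\|\ge1/(2\omega)$. The left side of \eqref{eq:half} is at most $\frac32\one^\top\lambda$, so $T_-<\one^\top\lambda\le T_+$. Hence some $T\in\mc T$ makes $(x,\theta)=(x,\lambda/T)$ feasible in \eqref{eq:progB}. By \eqref{eq:dos} and \eqref{eq:half}, $\|a\|^2-h^2>2\eps\,\one^\top\theta\ge\eps$. Therefore
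\[
\|a\|-h>\frac{\eps}{2\|a\|}\ge\frac{\eps}{6\sqrt\rho}.
\]

We next select the direction. Rescale $a$ so that its maximum norm is $J$, round it to a nearest integer vector $w$, and let $d=w/\|w\|\in\mc D_{|I|}$. The angle $\phi$ between $a$ and $d$ is acute, with $\sin\phi\le\sqrt\rho/(2J)$. Thus $\cos\phi\ge1-\sin^2\phi\ge1-\eps/(36\rho)$, and
\[
d^\top a-h>\frac{\eps}{6\sqrt\rho}-\frac{\eps}{36\rho}\,3\sqrt\rho=\frac{\eps}{12\sqrt\rho}.
\]
This is again a contradiction, so margin $\eps/2$ holds.

Any positive margin yields a bounded law. Near $x=0$, take $v=0$. At $x\ne0$, multiply a solution of the tightened system by a factor slightly below one. Since $x^\top Mx>0$, the result satisfies all inequalities of $\mc S(x)$ strictly. It therefore solves $\mc S(x')$ for all $x'\in\mc F$ near $x$, because $\mc I(x')\subseteq\mc I(x)$. By compactness, finitely many values of $v$ serve all of $\mc G_\mu$.

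iii) There are at most $N^{\rho+1}$ circuits and $N^\rho$ free sets. Also, $|\mc D_k|\le2k(2J+1)^{k-1}$ and $2J+1\le9\rho/\sqrt\eps$. This gives the count. By Cramer's rule, $T_\pm$ can be chosen of polynomial bit length, so $|\mc T|\le\poly$.

Each feasible set is the intersection of a rational polyhedron with $\mc L_\mu$, since in \eqref{eq:progB} the vector $\theta$ is determined linearly by $x$. The minimizer of $V$ on that polyhedron can be computed exactly in polynomial time \cite{KTK80}. If the minimum is at least $\mu$, the feasible set is empty or a known point. Otherwise, move the minimizer slightly towards a relative interior point of the polyhedron. This gives a feasible ball in its affine hull, with centre and radius of polynomial bit length. The ellipsoid method \cite[Ch.~4]{GLS88} then finds the value with error below $\eps/(24\rho)$ in polynomial time. If all computed values are at most $\eps/(24\rho)$, apply ii). Otherwise, apply i).
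\end{proof}

\begin{remark}
Discretizing only the nonconvex directions of a quadratic problem is an idea of Vavasis \cite{Vav92}, and the size of $\mc D_k$ is the classical rate for approximating a ball by polytopes \cite{Dud74}. Subdividing all $\rho$ nonconvex directions of \eqref{eq:bad} would give the exponent $\rho/2$, with an error that grows with the range of $\lambda$. Taking square roots in \eqref{eq:dos} saves one direction, and the scales make the dependence on that range logarithmic.
\hfill$\square$
\end{remark}

\begin{remark}
An affine CBF inequality $c^\top(\hat Ax+Bv)\le\gamma(1-c^\top x)$, divided by $\gamma>0$, is an always active row with constant $b_i$, affine $r_i$ and $r_i(0)=-1$. These are the only features of input rows used above, provided that $\omega$ bounds $\|\nabla r_i\|$. Hence Theorems~\ref{th:exact} and~\ref{th:test} and Corollary~\ref{cor:one} also cover the compatibility of $V$ with any number of such barriers.
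\hfill$\square$
\end{remark}

\subsection{MIMO systems: Optimality of the test}\label{sec:hard}
We now show that both the margin and its exponent are needed. The \emph{gap problem} is to answer ``yes'' if margin $\eps$ holds, and ``no'' if pointwise sharing fails on $\mc G_\mu$. Theorem~\ref{th:test} solves it. SETH \cite{IP01} implies that, for no $c<1$, satisfiability of CNF formulas with $k$ variables can be decided in time $2^{ck}$ times a polynomial in their length.

\begin{theorem}\label{th:hard}
Fix $m\ge2$, and let $n$ and $s$ vary.
\begin{enumerate}
\item[i)] Deciding the $(\alpha,\beta)$-partial control-sharing property, or pointwise sharing, is coNP-hard.
\item[ii)] Under SETH, the gap problem cannot be solved in time $\eps^{-c}\,\poly$ for any $c<(m-1)/2$.
\end{enumerate}
Both statements hold for instances that satisfy Assumption~\ref{ass:1} and \eqref{eq:condA}, with $\mc U=\R^m$, $R=I$, $Q\succ0$, $\alpha=1$ and $\mc G_\mu=\mc F$.
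\hfill$\square$
\end{theorem}

The proof needs an encoding of formulas by bilinear inequalities. As in \cite{PV91,Mat96}, we linearize the square of a number written in digits. Below, a quantity is \emph{moderate} if its absolute value is bounded by a polynomial in the length of the formula.

\begin{lemma}\label{lem:code}
Fix $m\ge2$. From a CNF formula with $k\ge2$ variables, one can compute in polynomial time a polytope $\mc Z=\{\zeta\mid h_i^\top\zeta\le1\ \forall i\}$, affine maps $Y,W$ with values in $\R^m$, and $\Delta\in(0,1]$, such that:
\begin{enumerate}
\item[a)] the points of $\mc Z$ and the coefficients of $h_i,Y,W$ are moderate, and $\log_2(1/\Delta)\le2k/(m-1)+o(k)$;
\item[b)] $Y\ge0$ and $1\le\one^\top Y\le m$ on $\mc Z$;
\item[c)] if the formula is satisfiable, then $Y^\top W\ge\Delta\,\one^\top Y$ somewhere on $\mc Z$; otherwise, $Y^\top W\le-\Delta\,\one^\top Y$ on all of $\mc Z$.
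\hfill$\square$
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D$ be the least power of two with $D\ge k$, and let $l=\lceil k/((m-1)\log_2D)\rceil$. After padding, split the variables into blocks $(i,j)$ of $\log_2D$ bits, with $1\le i\le m-1$ and $1\le j\le l$. The unknowns are probability vectors $\pi_{ij}$ on $\{0,\dots,D-1\}$, one per block. Let $X_{ij}$ have law $\pi_{ij}$ and mean $\bar X_{ij}$. Define linear functions of $\pi$ by
\[
t_{i,l+1}=0,\qquad t_{ij}=(\bar X_{ij}+t_{i,j+1})/(4D)\in[0,\tfrac14].
\]
The vector $t=(t_{i1})_{i}\in\R^{m-1}$ satisfies
\begin{equation}\label{eq:tsq}
\|t\|^2=\sum_{i,j}(4D)^{-2j}\big(\bar X_{ij}^2+2\bar X_{ij}t_{i,j+1}\big).
\end{equation}
Consider the maximum of linear functions
\[
\varphi_{ij}=\max_{c\in\{0,\dots,D-1\}}\big\{\E X_{ij}^2+2c\,t_{i,j+1}-\tfrac12\E(c-X_{ij})_+\big\}.
\]
If $X'$ is an independent copy of an integer-valued $X$, then $2\E(X'-X)_+=\E|X'-X|\le2\operatorname{var}X$. Averaging over $c$ with law $\pi_{ij}$ therefore gives
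\begin{equation}\label{eq:phi}
\varphi_{ij}\ge\bar X_{ij}^2+2\bar X_{ij}t_{i,j+1}+\tfrac12\operatorname{var}X_{ij}.
\end{equation}
Equality holds when $\pi_{ij}$ is a point mass, because $0\le2t_{i,j+1}\le\frac12$.

For each clause, take one minus the sum of the probabilities of its distinct literals. Let $\varphi_0$ be the maximum of these numbers and zero, and put
\[
\Phi=\varphi_0+\sum_{i,j}(4D)^{-2j}\varphi_{ij}.
\]
The point masses of a satisfying assignment give $\Phi=\|t\|^2$.

Suppose instead that the formula is unsatisfiable, and let $\Sigma=\sum_{i,j}\operatorname{var}X_{ij}$. Give each block a most likely value. Each block differs from that value with probability at most $\Pr(X\ne X')\le2\Sigma$. Some clause is false under this assignment, and it has at most $k$ distinct literals, so $\varphi_0\ge(1-2k\Sigma)_+$. By \eqref{eq:tsq} and \eqref{eq:phi},
\begin{align*}
\Phi-\|t\|^2&\ge(1-2k\Sigma)_++\tfrac12(4D)^{-2l}\Sigma\\
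&\ge(4D)^{-2l}/(4k)\eqqcolon\Delta_0 .
\end{align*}
Here $\log_2(1/\Delta_0)\le2k/(m-1)+O(k/\log k)$.

To obtain $\mc Z$, eliminate one entry of each $\pi_{ij}$. For each of $\varphi_0$ and $\varphi_{ij}$, which lie in $[0,2D^2]$, add a variable constrained between that function and $2D^2+2$. Let $e$ be $\Phi$ with these variables in place of the functions. Uniform laws, with all new variables equal to $2D^2+1$, leave a slack of at least $1/D$ in every inequality. Move this point to the origin and divide each inequality by its slack. Then
\[
Y=(1,t),\qquad W=(\Delta_0/2-e,\ t),\qquad \Delta=\Delta_0/(2m)
\]
satisfy a)--c), because $Y^\top W=\Delta_0/2-(e-\|t\|^2)$.
\end{proof}

\smallskip
\begin{proof}(Theorem~\ref{th:hard})
We build a regulator in which $Y$ appears as the multiplier in \eqref{eq:bad}, and $W$ as the vector $r_I$.

\emph{Step 1: the constraints.}
The state is $x=(\xi,y,w,z,\zeta)$, with $\xi,y,w\in\R^m$ and $z\in\R$. Let $Y(z,\zeta)$ and $W(z,\zeta)$ be the linear maps that agree at $z=1$ with those of Lemma~\ref{lem:code}. Take a moderate $\Gamma\ge1$ with $|h_i^\top\zeta|\le\Gamma$ on $\mc Z$. For parameters $\Lambda\ge1$ and $\delta\in(0,1]$, define $\mc F$ by
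\begin{equation}\label{eq:F}
\begin{aligned}
&|\xi_j|\le1,\qquad |z+(h_i^\top\zeta-z)/\Gamma|\le1,\\
&|z|+|y_j-z/\Lambda-Y_j(z,\zeta)|\le1,\\
&|z|+|(w_j-z)/\delta-W_j(z,\zeta)|\le1,
\end{aligned}
\end{equation}
for all $i,j$. Since $|a|+|b|\le1$ means $|a\pm b|\le1$, these constraints have the required form.

Let $x\in\mc F$ have $z=1-\sigma\ge0$. Then $h_i^\top\zeta\le1+\Gamma\sigma$, so $\zeta^*=\zeta/(1+\Gamma\sigma)$ lies in $\mc Z$, and $(z,\zeta)-(1,\zeta^*)=\sigma(-1,\Gamma\zeta^*)$. Write $Y^*,W^*$ for the values at $(1,\zeta^*)$. By \eqref{eq:F}, there is a moderate $H$, independent of $x$, $\Lambda$ and $\delta$, such that $|W_j^*|+1\le H$ and
\begin{equation}\label{eq:near}
\begin{aligned}
|y_j-1/\Lambda-Y_j^*|&\le H\sigma,\\
|w_j-1+\sigma-\delta W_j^*|&\le\delta H\sigma .
\end{aligned}
\end{equation}
By symmetry, all points of $\mc F$ are moderate, uniformly in $\Lambda$. We fix $\delta=1/(4mH^2)$ and $\kappa=\delta\Delta/8$.

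\emph{Step 2: an inequality on $\mc F$.}
Let $d_j=(|y_j|-1/\Lambda)_+$. We claim that, if the formula is unsatisfiable,
\begin{equation}\label{eq:key}
\sum_j d_j(|w_j|-1)\le-8\kappa\,\one^\top d\qquad\text{on }\mc F .
\end{equation}
By symmetry we may assume $z\ge0$. First,
\begin{equation}\label{eq:wj}
|w_j|-1\le-\sigma/2+\delta W_j^* .
\end{equation}
If $w_j\ge0$, this follows from \eqref{eq:near} and $\delta H\le1/8$. If $w_j<0$, then \eqref{eq:near} gives $|w_j|\le2\delta H\le1/4$, while the right side of \eqref{eq:wj} is at least $-5/8$.

Next, let $W'=W^*+\Delta\one$. Then $\|W'\|_\infty\le H$ and $(Y^*)^\top W'\le0$. Since $Y^*\ge0$, \eqref{eq:near} gives $\|d-Y^*\|_1\le mH\sigma$. If $\one^\top d\ge1/2$, we use $d^\top W'\le mH^2\sigma$. If $\one^\top d<1/2$, then $mH\sigma\ge1/2$ because $\one^\top Y^*\ge1$, and we use $d^\top W'\le H\one^\top d$. In both cases
\[
\delta\,d^\top W'\le2\delta mH^2\sigma\,\one^\top d=\tfrac\sigma2\,\one^\top d .
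\]
Multiplying \eqref{eq:wj} by $d_j$ and summing now gives \eqref{eq:key}.

\emph{Step 3: the dynamics.}
Define $\dot x=A_0x+Bv$ by $\dot z=-z$, $\dot\zeta=-\zeta$ and
\[
\dot\xi=-\xi+\frac w2+v,\quad \dot y=-y+\frac{w}{2\Lambda},\quad \dot w=-w-\frac{y}{2\Lambda}.
\]
With $q=\xi-\Lambda y$, let $x^\top Px=\|q\|^2+\|(y,w,z,\zeta)\|^2$. Then $\dot q=-q+v$, and
\[
A_0^\top P+PA_0=-2P,\quad B^\top Px=q,\quad PBB^\top P\preceq P .
\]
Take $\alpha=1$, and let $r_i^0$ denote the rows computed with $A_0$. The row of $\pm\xi_j\le1$ has $b_i^\top v=\pm v_j$, and $r_i^0=(\pm w_j-1)/2$ when it is active. Every other row has $b_i=0$ and, when active,
\[
r_i^0=-\tfrac12+(c_y^\top w-c_w^\top y)/(2\Lambda),
\]
where the blocks $c_y,c_w$ of $c_i$ have entries bounded by $1/\delta$. We fix a moderate $\Lambda$ for which these values are at most $-1/4$. We then fix a moderate $\mu\ge1$ with $\mc F\subseteq\mc L_\mu$, and put $\beta=2-\kappa/\mu$.

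\emph{Step 4: the Riccati data.}
Let $E$ be the lower shift matrix and $\hat A=A_0+\eta E$. Choose $\eta_0>0$, of polynomial bit length, such that for all $\eta\in(0,\eta_0]$ we have $|r_i-r_i^0|\le\kappa$ on $\mc F$ and
\[
\pm\eta(E^\top P+PE)\preceq\tfrac{\kappa}{2\mu}P .
\]
The controllability determinant of $\hat A$ and the first column of $B$ is a monic polynomial in $\eta$ of degree $n(n-1)/2$. So one of the values $\eta_0/j$, $1\le j\le n^2$, makes $(\hat A,B)$ controllable. Fix that value and set
\begin{gather*}
\hat Q=-\hat A^\top P-P\hat A,\qquad R=I,\\
Q=\hat Q-PBB^\top P,\qquad A=\hat A+BB^\top P .
\end{gather*}
Then $0\prec M\preceq(2\kappa/\mu)P$ and $Q\succ(\beta-1)P\succ0$. The matrix $P$ is the stabilizing Riccati solution, with closed loop $\hat A$. Thus Assumption~\ref{ass:1} holds. Finally, take all $L_i$ equal to a moderate bound $L\ge1$, and let $\eps=\kappa/L$.

\emph{Step 5: correctness.}
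At any state, the nonzero active $b_i$ are independent. The active circuits are therefore single rows with $b_i=0$, and these satisfy $r_i+\kappa\le-\frac14+2\kappa<0$. Hence \eqref{eq:condA} holds, and case a) of Lemma~\ref{lem:farkas} never occurs for $\mc S_\eps$.

Let the formula be unsatisfiable, and suppose that $2q+B_I\lambda=0$ with $I\subseteq\mc I(x)$ free and $\lambda\ge0$. If no row of $\xi_j$ is in $I$, then $\Lambda y_j=\xi_j$, so $d_j=0$. Otherwise, the multiplier of that row is $2(\pm\Lambda y_j-1)=2\Lambda d_j$. By \eqref{eq:key},
\[
\lambda^\top(r_I+\kappa\one)\le\Lambda\sum_jd_j(|w_j|-1+4\kappa)\le0 .
\]
So case b) does not occur either, and margin $\eps$ holds. As in the proof of Theorem~\ref{th:test}, a bounded law exists.

Let the formula be satisfiable, and take $\zeta$ from Lemma~\ref{lem:code}\,c). The state with $\xi=\one$, $y=\one/\Lambda+Y$, $w=\one+\delta W$ and $z=1$ is in $\mc F$. For the $m$ rows $\xi_j\le1$, the vector $\lambda=2\Lambda Y$ solves the equation in \eqref{eq:bad}, and
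\[
\lambda^\top r_I\ge2\Lambda\big(\tfrac\delta2Y^\top W-\kappa\one^\top Y\big)\ge6\kappa>x^\top Mx .
\]
Thus pointwise sharing fails. This proves i).

For ii), note that $1/\eps$ is at most $2^{2k/(m-1)+o(k)}$ times a moderate factor. An algorithm with exponent $c<(m-1)/2$ would decide satisfiability in time $2^{c'k}\,\poly$ with $c'<1$.
\end{proof}

\section{Application: Smoothing and merging under input constraints}\label{sec:merge}
We apply the smoothing of \cite{BM99,BFG18}; see \cite{LF25,Liu25} for a related construction. Let $\psi_0\coloneqq V/\mu$ and, for integers $p\ge1$,
\[
V_p\coloneqq\big(\textstyle\sum_{i=0}^s\psi_i^p\big)^{1/p}.
\]
The set $\{V_p\le1\}$ lies between $(s+1)^{-1/(2p)}\mc G_\mu$ and $\mc G_\mu$. A standard compactness argument shows that the conditions of Theorem~\ref{th:exact} suffice for merging, even at $\mu=\mu^\star$.

\begin{proposition}
Let Assumption~\ref{ass:1} and condition ii) of Theorem~\ref{th:exact} hold, and let $0<\gamma<\min\{\alpha,\beta\}$. There are a continuous law $u:\mc G_\mu\to\mc U$ and an integer $\bar p$ such that, for all $p\ge\bar p$,
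\[
\dot V\le-\gamma V,\qquad \dot V_p\le-\gamma V_p\qquad\text{on }\mc G_\mu\setminus\{0\}.
\]
\hfill$\square$
\end{proposition}

\begin{proof}
Fix $\gamma'$ with $\gamma<\gamma'<\min\{\alpha,\beta\}$. At $x_0\in\partial\mc G_\mu$, a solution of $\mc S(x_0)$ gives an input in $\mc U$. Near $x_0$, this constant input yields $\dot\psi_i\le-\gamma'\psi_i$ for $i=0$ and for all $i$ with $\psi_i(x_0)=1$, while the other $\psi_i$ stay bounded away from one. A finite subcover and a partition of unity give a continuous $u:\partial\mc G_\mu\to\mc U$ and $\eta\in(0,1)$ such that $\dot\psi_i\le-\gamma'\psi_i$ whenever $i=0$ or $\psi_i>1-\eta$. Hence, on $\partial\mc G_\mu$,
\[
V_p^{p-1}\dot V_p=\sum_{i=0}^s\psi_i^{p-1}\dot\psi_i\le-\gamma'V_p^p+C(1-\eta)^{p-1},
\]
with $C$ independent of $p$. Since $V_p\ge1$ there, the right side is at most $-\gamma V_p^p$ for large $p$. Extend the law by $u(tx)=tu(x)$ for $t\in[0,1]$. Its values stay in $\mc U$, which is convex and contains the origin, and both inequalities extend by homogeneity.
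\end{proof}

Consequently, this law strictly decreases, on $\mc G_\mu\setminus\{0\}$, every function whose gradient is a combination of $\nabla V$ and $\nabla V_p$ with nonnegative coefficients that do not vanish together. This covers all gradient-type mergings of $V$ and $V_p$ in the sense of \cite{GBC14}. In Example~\ref{ex:1}, it applies to every $\mu\le50$.

\section{Conclusion and outlook}
Under Assumption~\ref{ass:1}, pointwise sharing with many state and input constraints reduces to an invariance condition and to the single-constraint test, applied to averages of at most $m$ constraints. With one input, this is a finite and exact convex test. With a fixed number $m\ge2$ of inputs, exact verification is coNP-hard. Verification up to a margin $\eps$ costs $\eps^{-(m-1)/2}\,\poly$, and this exponent is optimal under SETH.

We have not determined the best dependence on the number of constraints, nor when a bounded law satisfying \eqref{eq:S} exists at the threshold itself for unbounded $\mc U$. Sub-optimality bounds for the merged function also remain open.

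\end{document}
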